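# The Exact Minimax Error of Noisy Blind Deconvolution Is Attainable in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax error of noisy blind deconvolution, to leading order, as a function of the noise level, the sample size, the incoherence and the design. The answer is a variational formula valid for every deterministic design with small leverage scores, and a polynomial-time estimator attains it. The Gaussian design is the best such design and the Fourier design is the worst. Their minimax errors coincide up to an explicit signal-to-noise ratio and differ beyond it. Under the Fourier design, stable recovery of all $\mu$-incoherent filters of length $K$ has a sharp threshold at $m=\mu^2K$ samples. Earlier results give only the order of the error, and only for small noise and $m\gg\mu^2K$.

## 1 Introduction and motivation

Consider the task of estimating a rank-one matrix $Z^\star=h^\star x^{\star\mathsf H}\in\mathbb C^{K\times K}$ from the bilinear measurements
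$$y_j=b_j^{\mathsf H}h^\star x^{\star\mathsf H}a_j+\xi_j,\qquad 1\le j\le m,\tag{1.1}$$
where the noise $\xi_j$ has variance $\sigma^2$. Ahmed et al. (2014) showed that blind deconvolution of two signals from known subspaces takes this form. In their model the $a_j$ are Gaussian and the $b_j^{\mathsf H}$ are the rows of a fixed matrix $B$ with orthonormal columns. When $h^\star$ is a filter with $K$ taps, $B$ consists of the first $K$ columns of the unitary Fourier matrix. This is the *Fourier design*.

### 1.1 The minimax problem

Guarantees for (1.1) are usually stated for incoherent filters. We therefore study the class
$$\mathcal M(\mu,r)=\Big\{hx^{\mathsf H}:\ \|x\|=1,\ \|h\|\le r,\ \|Bh\|_\infty\le\tfrac{\mu}{\sqrt m}\|h\|\Big\}.$$
Two dimensionless quantities govern the problem, a signal-to-noise ratio (SNR) and a sampling ratio:
$$s=\frac{r^2}{\sigma^2K},\qquad \delta=\frac{m}{\mu^2K}.$$

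### 1.2 Inadequacy of prior theory

Chen et al. (2020) proved that convex and nonconvex least squares both have squared error $\sigma^2K$ up to logarithmic factors, and gave a lower bound of that order. After normalization, their Fourier and Gaussian designs yield the same rate. Pinilla and Egiazarian (2027) removed the logarithms from the error bounds.

**Table 1.** Squared Frobenius error under the Fourier design, in units of $\sigma^2K$. The last row assumes $m\gg K\log m$ and $2\log m\le\mu^2\ll K$.

| | Sample size | SNR | Upper bound | Lower bound |
|---|---|---|---|---|
| Chen et al. | $\delta\gtrsim\log^9m$ | $s\gtrsim\log^5m$ | $C\log m$ | $c/\log m$ |
| Pinilla and Egiazarian | $\delta\gtrsim\log K$ | $s\ge C$ | $C$ | $c$ |
| **This paper** | $\delta>1$, or $\delta>0$ if $s$ is bounded | any | $\mathsf R_{\mathsf F}(s,\delta)+o(1)$ | $\mathsf R_{\mathsf F}(s,\delta)-o(1)$ |

These works leave three questions open.

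1. (Statistical limit) *What is the smallest achievable error at a given noise level and sample size?*
2. (Incoherence and design) *The experiments of Chen et al. suggest that both of their methods need $m\propto\mu^2K$. Does every estimator need this, and are the two designs really equally informative?*
3. (Computation) *Can the statistical limit be reached in polynomial time?*

We answer all three.

### 1.3 Paper organization and notation

Section 2 states the results, Section 3 reviews related work, and Section 4 lists what remains open. Proofs are in the appendices.

Limits are taken as $K\to\infty$, and $m,B,\mu,r,\sigma$ may depend on $K$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\odot$ for the entrywise product, $D_u=\operatorname{diag}(u)$, $P_{\mathcal U}$ for an orthogonal projection, and $\mathsf d_\tau$ for the unit mass at $\tau$. The matrix $A$ has rows $a_j^{\mathsf H}$. We put $\mathcal A(X)=(b_j^{\mathsf H}Xa_j)_{j\le m}$, so that $\mathcal A^*(y)=B^{\mathsf H}D_yA$. Bounds on random quantities, including $O(\cdot)$ and $o(\cdot)$, hold with probability tending to one.

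## 2 Main results

### 2.1 Blind deconvolution under general designs

**Model and assumptions.**

**Assumption 1.** The vectors $a_j\sim\mathcal{CN}(0,I_K)$ and the variables $\xi_j\sim\mathcal{CN}(0,\sigma^2)$ are independent. The matrix $B$ is deterministic. With $\ell=\max_j\|b_j\|^2$,
$$\|B^{\mathsf H}B-I\|\to0,\qquad \ell\log m\to0,\qquad \log m=o(K).$$

For the Fourier design, the middle condition reads $m\gg K\log m$. We fix an arbitrary constant $C_0$ and work in either of the regimes
$$\text{(i) } s\le C_0\ \text{ and }\ \delta\ge1/C_0;\qquad\text{(ii) } \delta\ge1+1/C_0,\ \text{ with } s \text{ arbitrary}.\tag{2.1}$$

**The error function.** The *profile* of $w\in\mathbb C^K$ is the measure
$$\nu_w=\sum_j|b_j^{\mathsf H}w|^2\,\mathsf d_{K|b_j^{\mathsf H}w|^2}.$$
It records how the energy of $Bw$ is divided between strong and weak measurements. Given a measure $\nu$ on $[0,\infty)$ of mass $1-\theta\le1$, let $q$ be the largest root in $[0,1)$ of
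$$\frac q{1-q}=\Gamma(q):=\int\frac{s\,d\nu(\tau)}{1+s\tau(1-q)}+\frac{s^2\theta^2q}{1+s\theta q}.\tag{2.2}$$
Call $w$ *admissible* if $\|Bw\|\le1$ and $\|Bw\|_\infty\le\mu/\sqrt m$. Define
$$\mathsf R(s,\nu)=s(1-q)+\frac{s\theta q}{1+s\theta q},\qquad \mathsf R_B(s,\mu)=\max_{w\text{ admissible}}\mathsf R(s,\nu_w).\tag{2.3}$$

**Main theory.** The minimax error is $\sigma^2K\,\mathsf R_B(s,\mu)$, in the following strong sense.

**Theorem 1 (Lower bound).** *Suppose that Assumption 1 and (2.1) hold, and that $\mu^2\ge2(m\ell/K)\log m$. For every $\varepsilon>0$ and every estimator $\widehat Z$,*
$$\sup_{Z^\star\in\mathcal M(\mu,r)}\mathbb P\Big(\|\widehat Z-Z^\star\|_{\rm F}^2\ge\sigma^2K\big(\mathsf R_B(s,\mu)-\varepsilon\big)\Big)\to1.$$

The condition on $\mu$ ensures that the class contains a typical random filter. It holds automatically for large $K$ when $\delta$ is bounded.

**Theorem 2 (Polynomial-time estimator).** *Suppose that Assumption 1 and (2.1) hold, and let $\varepsilon>0$. Let $\widehat Z$ be the output of Algorithm 1 in regime (i) and of Algorithm 2 in regime (ii). For suitable tuning constants depending only on $(\varepsilon,C_0)$,*
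$$\inf_{Z^\star\in\mathcal M(\mu,r)}\mathbb P\Big(\|\widehat Z-Z^\star\|_{\rm F}^2\le\sigma^2K\big(\mathsf R_B(s,\mu)+\varepsilon\big)\Big)\to1.$$

Neither algorithm is given $\mu$ or $r$. Both use a number of arithmetic operations, eigenvector computations and second-order cone programs that is polynomial in $m$ and $\log(2+s)$.

---

**Algorithm 1 (Subspace growth and projection).** The parameter is $\eta\in(0,1/4)$. Divide $y$ by $\sigma$ and put $L=\lceil\log\log K\rceil$.

1. *Splitting.* Assign each index independently to one of the batches $1,\dots,4$, with probability $\eta$ each, and otherwise to batch $0$. Let $A_i,B_i$ contain the rows in batch $i$, and let $Y_i$ be the diagonal matrix of its observations. Put $M_i=B_i^{\mathsf H}Y_iA_i$ and $T_i=B_i^{\mathsf H}|Y_i|^2B_i$. Batch $4$ is reserved for Algorithm 2.
2. *Pilot.* With $\widehat Q=T_1-B_1^{\mathsf H}B_1$, let $u$ be the leading eigenvector of $\widehat Q(M_1M_1^{\mathsf H}-KT_1)\widehat Q$. Put $\tilde x=M_1^{\mathsf H}u/\sqrt K$ and $\tilde h=(B_2^{\mathsf H}B_2)^{-1}M_2\tilde x$.
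3. *Structured parts.* For $1\le k\le L$, let $\tilde h_k$ minimize $\|h\|$ subject to $\|B(h-\tilde h)\|_\infty\le3^{-k}$.
4. *Subspaces.* Apply all products of at most $L$ factors from
$$A_0A_0^{\mathsf H},\qquad Y_0^{\mathsf H}B_0B_0^{\mathsf H}Y_0,\qquad |D_{B_0\tilde h}|^2$$
to the vectors $Y_0^{\mathsf H}B_0\tilde h$ and $Y_0^{\mathsf H}B_0\tilde h_k$, and let $\mathcal L$ be the span. With $(\check h,\check x)$ the leading singular vectors of $T_0^{-1/2}M_0$, put
$$\mathcal U=B_0^{\mathsf H}Y_0\mathcal L+\operatorname{span}(\check h,\tilde h_1,\dots,\tilde h_L),\qquad \mathcal V=A_0^{\mathsf H}\mathcal L+\operatorname{span}(\check x).$$
5. *Output* $\widehat Z=\sigma\eta^{-1}P_{\mathcal U}M_3P_{\mathcal V}$.

---

**Algorithm 2 (Refinement at high SNR).** The parameters are $\Lambda,\eta,\eta'$. Write $\|h\|_B=\|h\|+\sqrt K\|Bh\|_\infty$.

1. Let $i\ge0$ be the least integer with $\|\mathcal A^*(y)\|\le\Lambda2^i\sigma\sqrt K$. If $i=0$, return the output of Algorithm 1 with parameter $\eta$.
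2. Otherwise add independent Gaussian noise to reach the level $2^i\sigma$, and run Algorithm 1 with parameter $\eta'$. Let $\hat x$ be the leading right singular vector of its output. Using the original $y$, put $\hat h=(B_4^{\mathsf H}B_4)^{-1}M_4\hat x$. Divide $y,\sigma,\hat h$ by $\|\hat h\|$.
3. From $(\hat h,\hat x)$, run $\lceil K^3\log(2+1/\sigma)\rceil$ steps of projected gradient descent, with step size $K^{-2}$, on $\frac12\|\mathcal A(hx^{\mathsf H})-y\|^2$ over
$$\mathcal C=\{(h,x):\ \|h-\hat h\|_B\le\Lambda^{-1/2},\ \|x-\hat x\|\le\Lambda^{-1/2},\ \hat x^{\mathsf H}x=1\}.$$
Return $hx^{\mathsf H}$ in the original units.

---

### 2.2 Blind deconvolution under Fourier designs

Two special cases of (2.3) are extremal:
$$\mathsf R_{\mathsf G}(s)=\mathsf R(s,0)=\begin{cases}s,&s\le1,\\2-1/s,&s>1,\end{cases}\qquad \mathsf R_{\mathsf F}(s,\delta)=\max_{0\le\theta\le1}\mathsf R\big(s,(1-\theta)\mathsf d_{1/\delta}\big).$$

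**Theorem 3 (Fourier design).** *Every design satisfies $\mathsf R_{\mathsf G}(s)\le\mathsf R_B(s,\mu)\le\mathsf R_{\mathsf F}(s,\delta)$. For the Fourier design, if $\mu^2=o(K)$ and (2.1) holds, then*
$$\mathsf R_B(s,\mu)=\mathsf R_{\mathsf F}(s,\delta)+o(1).$$
*Moreover:*

*(a) $\mathsf R_{\mathsf F}(s,\delta)=\mathsf R_{\mathsf G}(s)$ if and only if $s\le1+\delta$.*

*(b) If $\delta>1$, then $\mathsf R_{\mathsf F}(s,\delta)\uparrow1+\delta/(\delta-1)$ as $s\to\infty$.*

*(c) $\mathsf R_{\mathsf F}(s,1)\ge\sqrt s-1$, and $\mathsf R_{\mathsf F}(s,\delta)\ge(1-\delta)s$ if $\delta<1$.*

### 2.3 Blind deconvolution under Gaussian designs

**Theorem 4 (Gaussian design).** *Let the $b_j\sim\mathcal{CN}(0,I_K)$ be independent of each other and of $(A,\xi)$. Suppose that $K\log m=o(m)$ and $\log m=o(K)$, and let $s=mr^2/(\sigma^2K)$ be arbitrary. Then the conclusions of Theorems 1 and 2 hold over all rank-one matrices with $\|Z^\star\|_{\rm F}\le r$, with the error levels*
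$$\frac{\sigma^2K}{m}\big(\mathsf R_{\mathsf G}(s)\mp\varepsilon\big).$$
*The estimator is Algorithm 2, applied after dividing $y,B,\sigma$ by $\sqrt m$.*

### 2.4 Insights

- *Three phase transitions.* For $s\le1$, no estimator improves on $\widehat Z=0$ in the worst case. For $1<s\le1+\delta$, the minimax error is $\sigma^2K(2-1/s)$ under every design. Once $r^2/\sigma^2$ exceeds $K+m/\mu^2$, the Fourier design is strictly worse than the Gaussian one. The third transition occurs at $\delta=1$.

- *The cost of coherence.* Under the Fourier design with $\delta>1$, the minimax error at high SNR is
$$\sigma^2K\Big(1+\frac{m}{m-\mu^2K}\Big).$$
For $\delta<1$ and any fixed SNR, however large, every estimator loses a fraction $1-\delta$ of the energy of some signal. Thus the factor $\mu^2$ in the sample size is a statistical necessity.

- *Unrestricted filters.* The lower bound of Chen et al. is stated over all rank-one matrices. That class is much harder than their bound indicates. Take the Fourier design with $K\log m\ll m\ll K^2$, and let $\delta\downarrow0$ in Theorem 3(c). For every fixed $s$, the minimax error over rank-one matrices of norm at most $r$ is then $(1-o(1))r^2$.

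- *The hardest filter.* The least favorable prior is a fixed filter plus a white Gaussian filter that carries a fraction $\theta$ of the energy. The fixed part makes $x^\star$ hard to estimate by concentrating on few measurements. The Gaussian part makes $h^\star$ hard to estimate. Formula (2.3) optimizes this trade-off, and $q$ is the best achievable squared correlation with $x^\star$.

## 3 Prior art

The model is due to Ahmed et al. (2014). Nonconvex guarantees were developed by Li et al. (2019), Huang and Hand (2018) and Ma et al. (2020). The closest results under random noise are those in Table 1 and, for the Gaussian design, the order-wise bounds of Huang et al. (2025). Krahmer and Stöger (2019) and Kostin et al. (2023) treat adversarial noise. Sharp analyses of particular algorithms under Gaussian measurements appear in Chandrasekher et al. (2022) and Agterberg and Vidal (2025).

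The two endpoints of (2.2) are known from other models. At $\theta=1$, the function $\mathsf R_{\mathsf G}$ is the optimal error for denoising a rank-one matrix (Gavish and Donoho, 2017; Luneau et al., 2020). At $\theta=0$ one obtains the equation of optimally tuned ridge regression, whose exact minimaxity for an unweighted Gaussian design is due to Dicker (2016). The use of Gaussian priors to find exact minimax constants goes back to Pinsker (1980).

Our proofs borrow several tools. The lower bound uses a posterior Cramér–Rao inequality (Bacharach et al., 2019) and a vanishing Gaussian side channel (Eldan, 2020; El Alaoui and Montanari, 2022). We show that together they give the exact answer for (1.1). Algorithm 1 is analyzed through a message-passing recursion and Gaussian conditioning (Bayati and Montanari, 2011; Rangan, 2011; Bolthausen, 2014). Its third step is an energy-increment argument of the kind used for regularity lemmas (Tao, 2007). It lets us treat a fixed filter as if it had been drawn from one of the priors above. The set $\mathcal C$ resembles the neighborhoods used by Li et al. (2019) and by Pinilla and Egiazarian (2027).

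## 4 Discussion

We have determined the minimax error of noisy blind deconvolution in the regimes (2.1) and shown that there is no computational gap there. Three cases remain open. When $m\asymp K$, the leverage scores do not vanish and we expect a different formula. When $\mu^2<2\log m$, the upper bound holds but may not be sharp. When $\delta\le1$ and $s$ grows with $K$, very weak measurements can become informative. An extension to blind demixing would also be of interest.

## Appendix structure

Appendix A collects preliminaries. Appendix B proves Theorem 1. Appendices C and D prove Theorem 2 in regimes (i) and (ii). Appendix E proves Theorems 3 and 4.

To prove a uniform statement, it suffices to treat an arbitrary sequence of instances. We freely pass to subsequences along which scalars converge in $[0,\infty]$ and profiles converge weakly.

## A Preliminaries

### A.1 The error function

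**Lemma 1.** *Let $\nu$ have mass $1-\theta$ and support in $[0,1/\delta]$.*

*(a) $q$ and $\mathsf R$ are continuous in $(s,\nu)$. If $\nu\ne0$, the recursion $q_0=0$, $q_{k+1}/(1-q_{k+1})=\Gamma(q_k)$ converges to $q$.*

*(b) $\mathsf R(s,\nu)$ is nondecreasing in $s$, and $\mathsf R(s,\nu)\le\mathsf R_{\mathsf F}(s,\delta)$.*

*(c) $\mathsf R_{\mathsf F}(s,\delta)=\mathsf R_{\mathsf G}(s)$ if and only if $s\le1+\delta$.*

*(d) For $\delta>1$, let $e(\nu)\le\delta/(\delta-1)$ be the root of*
$$\Psi(e):=\int\frac{e\,d\nu(\tau)}{1+\tau e}+\theta e=1.$$
*Then $e(\cdot)$ is continuous and $\mathsf R(s,\nu)\le1+e(\nu)$. As $s\to\infty$, $\mathsf R_B(s,\mu)\to1+\max_{w\text{ admissible}}e(\nu_w)$, uniformly over $(B,\mu)$ with $\delta\ge1+1/C_0$.*

*Proof.* (a) The function $\Gamma(u)(1-u)/u$ is strictly decreasing on $(0,1)$ and tends to $0$ at $1$. At $0$ it tends to $\infty$ if $\nu\ne0$, and to $s^2$ if $\nu=0$. Hence $q$ is the point where it crosses $1$, or $q=0$ if there is no crossing. This gives continuity and the formula for $\mathsf R_{\mathsf G}$. The recursion increases to $q$ because $\Gamma$ is nondecreasing.

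(b) Moving mass to the right lowers $\Gamma$, hence $q$. It therefore raises $\mathsf R=s-q\big(s-s\theta/(1+s\theta q)\big)$, which proves the second claim.

For the first, assume $\nu\neq0$ and put $e=s(1-q)$, $p=s\theta q/(1+s\theta q)$ and $\psi(e)=\int e\,d\nu/(1+\tau e)$. Both $q$ and $p$ are nondecreasing in $s$, and it remains to check $e$. Equation (2.2) reads $q=\psi(e)+\theta ep$, which settles the case $\theta=0$. For $\theta>0$, put $k=\theta e$. Then $q=p/(p+k(1-p))$, so
$$\psi(e)=\phi(k,p):=\frac p{p+k(1-p)}-kp.$$
Since $\psi\ge0$, we have $k\le1$. On that range $\phi$ is nondecreasing in $p$ and strictly decreasing in $k$. As $\psi$ is increasing, $e$ cannot decrease when $p$ increases.

(c) For $s\le1$, use $\mathsf R\le s$. For $s>1$, implicit differentiation of (2.2) gives
$$\frac d{d\theta}\mathsf R\big(s,(1-\theta)\mathsf d_{1/\delta}\big)\Big|_{\theta=1}=\frac1s-\frac1{1+\delta}.$$
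So $\mathsf R_{\mathsf F}>\mathsf R_{\mathsf G}$ when $s>1+\delta$.

When $1<s\le1+\delta$, the proof of (b) lets us assume $\delta=s-1$. At $\theta=0$ we then have $\mathsf R=e=1<2-1/s$. By continuity it suffices to exclude $\mathsf R=2-1/s$ for $\theta<1$. Put $n=sq$ and $z=s\theta q<n$. Multiplying (2.2) by $q$ gives
$$s-\mathsf R=\frac{n^2}{se}+\frac{e(n-z)}{s-1+e}.$$
If $\mathsf R=2-1/s$, the left side is $(s-1)^2/s$, which forces $e=1+a$ with $a>0$. Then $p=1-1/s-a$ and $n-z=a(s^2-1-as)/(1+as)$, and the display becomes
$$(s^2-1-a)(s+a)(1+as)=(s^2-1-as)\,s(1+a)^2.$$
This is impossible, since $s^2-1-a>s^2-1-as>0$ and $(s+a)(1+as)-s(1+a)^2=a(s-1)^2>0$.

(d) The function $\Psi$ is strictly increasing and at least $e/(1+e/\delta)$. This gives the bound on $e(\nu)$ and its continuity. For fixed $E$ and $u=1-E/s$, we have $\Gamma(u)(1-u)/u\to\Psi(E)$ as $s\to\infty$, uniformly in $\nu$. By the monotonicity in (a) and compactness, $s(1-q)\to e(\nu)$ uniformly. Also $p\le1$, and $p\to1$ if $\theta$ is bounded below. The inequality now follows from (b). For the last claim, replace $w$ by $(1-\varepsilon)w$ to bound $\theta$ below, and let $\varepsilon\downarrow0$. ∎

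We also use the following observation. Suppose that $\|w\|_B,\|w'\|_B=O(1)$ and $\|B(w-w')\|_\infty=o(K^{-1/2})$. Then the moments of $\nu_w-\nu_{w'}$ of every order $k\ge1$ tend to zero. Consequently,
$$\text{the limits of }\nu_w\text{ and }\nu_{w'}\text{ differ only in their atom at }0.\tag{A.1}$$

### A.2 Random matrices

**Lemma 2.** *Let $(\zeta_j,\zeta_j')$ be independent centered pairs with bounded sub-exponential norms. Let $W,P$ be deterministic, with $\|W\|=O(1)$ and $\|P\|_{\rm F}^2=O(K)$. Then*
$$\Big\|\sum_j\zeta_jb_jb_j^{\mathsf H}\Big\|=o(1),\qquad\|BWB^{\mathsf H}\zeta\|_\infty=o(1),\qquad\zeta^{\mathsf H}P\zeta'=\sum_jP_{jj}\,\mathbb E\bar\zeta_j\zeta_j'+o(K).$$

*Proof.* The matrix and scalar Bernstein inequalities (Tropp, 2012) apply with variance and scale parameters $O(\ell)$. They bound the first two quantities by $O(\sqrt{\ell\log m})$. The third has variance $O(\|P\|_{\rm F}^2)$. ∎

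For a standard Gaussian matrix $G$ with $n$ columns and a fixed $\Sigma\succeq0$, we use the bounds
$$\mathbb P\Big(\|\Sigma^{1/2}G\|>C\sqrt{\operatorname{tr}\Sigma}+C\|\Sigma\|^{1/2}(\sqrt n+u)\Big)\le e^{-u^2},\tag{A.2}$$
$$\mathbb E\|\Sigma^{1/2}(GG^{\mathsf H}-nI)\Sigma^{1/2}\|\le C\sqrt{n\|\Sigma\|\operatorname{tr}\Sigma}+C\operatorname{tr}\Sigma.\tag{A.3}$$
See Vershynin (2018) and Koltchinskii and Lounici (2017).

**Lemma 3.** *Let $\delta'>1$ be fixed, $\|Bw\|=1$ and $\|Bw\|_\infty^2\le1/(\delta'K)$. Let $0\preceq\Sigma\preceq|D_{Bw}|^2$ with $\operatorname{tr}\Sigma\to1$, and let $G$ be standard Gaussian with $K$ or $K-1$ columns. Then the spectrum of $W=G^{\mathsf H}\Sigma G$ lies in a compact subset of $(0,\infty)$ depending only on $\delta'$, and $K^{-1}\operatorname{tr}W^{-1}=e(\nu_w)+o(1)$.*

*Proof.* By unitary invariance take $\Sigma=\operatorname{diag}(\lambda_j)$. The bound on $\|W\|$ is (A.2). The vector $(\delta'K\lambda_j)\in[0,1]^m$ dominates a convex combination of indicators of sets of size $n=\lfloor\delta'K\operatorname{tr}\Sigma\rfloor$. The function $\lambda_{\min}(W)^{1/2}$ is monotone and concave in $\Sigma$. The least singular value of an $n\times K$ Gaussian matrix is $\sqrt n-\sqrt K+o(\sqrt K)$ (Bai and Silverstein, 2010, Theorem 5.11). Hence
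$$\mathbb E\lambda_{\min}(W)^{1/2}\ge1-\delta'^{-1/2}-o(1).$$
By Gaussian concentration, $\lambda_{\min}(W)\ge c$ with probability $1-e^{-cK}$. The same holds for each matrix $W_j$ obtained by deleting the row $G_j$.

The Hanson–Wright inequality now gives $G_jW_j^{-1}G_j^{\mathsf H}=\operatorname{tr}W^{-1}+o(K)$, uniformly in $j$. With $\hat e=K^{-1}\operatorname{tr}W^{-1}$, the Sherman–Morrison formula yields
$$1+o(1)=K^{-1}\operatorname{tr}(W^{-1}W)=\sum_j\frac{\hat e\lambda_j}{1+\hat eK\lambda_j}+o(1).$$
The ordered eigenvalues of $\Sigma$ and $|D_{Bw}|^2$ differ by $o(1)$ in total, so $\Psi(\hat e)=1+o(1)$. ∎

## B Analysis: the lower bound

### B.1 The prior

Take $\sigma=1$. We may assume that $s$ is bounded below. If $\delta$ is bounded, let $w$ be a maximizer in (2.3). If $\delta\to\infty$, take $w=0$; by Lemma 1(c,d) this loses only $o(1)$. Multiply both $w$ and $s$ by $1-\varepsilon'$. By Lemma 1, this changes the bounds below by an amount that vanishes with $\varepsilon'$. Now $\theta=1-\|Bw\|^2\ge\varepsilon'$. Let $\nu=\lim\nu_w$, and draw
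$$h\sim\mathcal{CN}(h_0,tI),\qquad x\sim\mathcal{CN}(0,I/K),\qquad\text{where } h_0=\sqrt{sK}\,w,\quad t=s\theta.$$
Then $\|h\|^2=sK(1+o(1))$, $\|x\|\to1$ and $\|B(h-h_0)\|_\infty^2\le1.5\,t\ell\log m$. So $Z=hx^{\mathsf H}\in\mathcal M(\mu,r)$ with probability tending to one. For bounded $\delta$ this uses $\ell\log m\to0$, and for $w=0$ it uses the hypothesis on $\mu$.

It suffices to bound the error from below under this prior. Write $\beta=Bh$ and $g=Ax$, so that $y=\beta\odot\bar g+\xi$.

### B.2 Bounded SNR

**Step 1: a vanishing side channel.** Put $\vartheta=(h,\sqrt Kx)$. Reveal $\sqrt\lambda\,\vartheta+n$ to the estimator, where $n$ is an independent standard Gaussian vector. Let $\mathcal D$ denote all the data, and let $\Sigma$ be the Hermitian posterior covariance of $\vartheta$.

In a real Gaussian channel, the derivative of the minimum mean squared error with respect to the SNR is minus the expected squared Frobenius norm of the posterior covariance (see El Alaoui and Montanari, 2022). Applied to real and imaginary parts, this gives
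$$-\frac d{d\lambda}\mathbb E\operatorname{tr}\Sigma\ge\mathbb E\|\Sigma\|_{\rm F}^2.$$
Since $\mathbb E\operatorname{tr}\Sigma=O(K)$, some $\lambda\le K^{-1/2}$ has $\mathbb E\|\Sigma\|_{\rm F}^2=O(K^{3/2})$. Fix this $\lambda$. Then $\|\Sigma\|=o(K)$.

**Step 2: the posterior Cramér–Rao inequality.** The posterior density is proportional to $e^{-H}$, where $H$ is a polynomial that grows at least quadratically. Its mixed Wirtinger Hessian is
$$\mathcal H(\vartheta)=\begin{bmatrix}t^{-1}I+B^{\mathsf H}|D_g|^2B&-B^{\mathsf H}D_{y-\beta\odot\bar g}A/\sqrt K\\ *&I+A^{\mathsf H}|D_\beta|^2A/K\end{bmatrix}+\lambda I,$$
where $*$ denotes the adjoint block. Put $J=\mathbb E[\mathcal H(\vartheta)\mid\mathcal D]$. Integration by parts shows that the score $\partial_{\bar\vartheta}H$ has posterior covariance $J$ and cross-covariance $I$ with $\vartheta$. Hence
$$J\succ0,\qquad\Sigma\succeq J^{-1}.\tag{B.1}$$

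**Step 3: simplifying $J$.** Let $v_j=|b_j^{\mathsf H}h_0|^2$, and consider the $\mathcal D$-measurable matrix
$$J_0=\begin{bmatrix}(1+t^{-1})I&-B^{\mathsf H}D_yA/\sqrt K\\ *&(1+t)I+A^{\mathsf H}D_vA/K\end{bmatrix}.$$
By Jensen's inequality, $\mathbb E\|J-J_0\|_{\rm F}^2\le\mathbb E\|\mathcal H(\vartheta)-J_0\|_{\rm F}^2$, where $\vartheta$ is the true parameter. Given $\vartheta$, each block of $\mathcal H-J_0-\lambda I$ is a sum of independent terms. The three means are
$$\|x\|^2B^{\mathsf H}B-I,\qquad B^{\mathsf H}\beta x^{\mathsf H}/\sqrt K,\qquad\Big(K^{-1}\sum_j(|\beta_j|^2-v_j)-t\Big)I,$$
and each has expected squared Frobenius norm $o(K)$. The three variances are bounded in expectation by constant multiples of
$$\sum_j\|b_j\|^4,\qquad\mathbb E\sum_j|\beta_j|^2\|b_j\|^2,\qquad\mathbb E\sum_j(|\beta_j|^2-v_j)^2,$$
and each of these is $O(\ell K)$. Thus $\|J-J_0\|_{\rm F}^2=o(K)$.

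Next let $S=\{j:v_j>\sqrt\ell\}$. Then $\sum_{j\in S}\|b_j\|^2=o(K)$ and $\sum_{j\notin S}v_j^2=o(K)$. Each of the following changes therefore moves $J_0$ by $o(\sqrt K)$ in Frobenius norm:

- In the lower right block, replace $a_ja_j^{\mathsf H}$ by $I$ for $j\notin S$.
- In the off-diagonal block, replace $y$ by $\xi$ and delete the rows in $S$.

The off-diagonal block is now $-T^{1/2}G/\sqrt K$. Here $T=\sum_{j\notin S}|\xi_j|^2b_jb_j^{\mathsf H}$, and $G$ is a $K\times K$ standard Gaussian matrix independent of $\xi$ and $(a_j)_{j\in S}$. Since $\mathbb E\|T^{1/2}-I\|_{\rm F}^2\le\mathbb E\|T-I\|_{\rm F}^2=o(K)$, we obtain $\|J-J_1\|_{\rm F}^2=o(K)$, where
$$J_1=\begin{bmatrix}(1+t^{-1})I&-G/\sqrt K\\ *&\big(1+t+K^{-1}\sum_{j\notin S}v_j\big)I+K^{-1}\sum_{j\in S}v_ja_ja_j^{\mathsf H}\end{bmatrix}.$$

**Step 4: the resolvent.** For $z>0$, let $\alpha_1(z),\alpha_2(z)$ be the traces of the two diagonal blocks of $(J+zI)^{-1}$, divided by $K$. For $z\ge3$ we have $J_1+zI\succeq I$. So these traces may be computed from $R=(J_1+zI)^{-1}$, up to $o(1)$.

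Remove one row of $G$, or one vector $a_j$. The Schur complement and Sherman–Morrison formulas, together with the Hanson–Wright inequality, give
$$\frac1{R_{ii}}=1+t^{-1}+z-\alpha_2+o(1),\qquad\frac{a_j^{\mathsf H}R^{(22)}a_j}K=\frac{\alpha_2}{1+v_j\alpha_2}+o(1),$$
uniformly over $i\le K$ and $j\in S$. Superscripts denote blocks. The trace of the first diagonal block of $(J_1+zI)R=I$ now shows that $K^{-3/2}\operatorname{tr}(GR^{(21)})=\alpha_1\alpha_2+o(1)$. Inserting this in the trace of the second block gives, up to $o(1)$,
$$\frac1{\alpha_1}=1+\frac1t+z-\alpha_2,\qquad\frac1{\alpha_2}=1+t+z-\alpha_1+\int\frac{s\,d\nu(\tau)}{1+s\tau\alpha_2}.\tag{B.2}$$

There are events of probability $1-o(1)$ on which these errors vanish for each rational $z\ge3$, and on which $\mathbb E[\|x\|^2\mid\mathcal D]\to1$ and $\mathbb E[\|h\|^2\mid\mathcal D]/K\to s$. Take any sequence of outcomes in these events.

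Because $J\succ0$, the functions $\alpha_1,\alpha_2$ are Stieltjes transforms of probability measures on $[0,\infty)$. Their subsequential limits are positive and real-analytic on $(0,\infty)$, so they satisfy (B.2) for *all* $z>0$. By (B.1), the limit of $\alpha_2$ is at most $1$. Let $z\downarrow0$ and write $\alpha_2(0+)=1-q'$, with $q'\in[0,1)$. Then (B.2) says that $\alpha_1(0+)=t/(1+tq')$ and that $q'$ solves (2.2). Hence $q'\le q$.

By (B.1) again, the posterior means $\mathsf h,\mathsf x$ of $h,x$ satisfy
$$\|\mathsf x\|^2\le q+o(1),\qquad\|\mathsf h\|^2\le K\Big(s-\frac t{1+tq}\Big)+o(K).\tag{B.3}$$

**Step 5: conclusion.** Projecting onto a ball, we may assume $\|\widehat Z\|_{\rm F}\le r=O(\sqrt K)$. Since $\|\Sigma\|=o(K)$, we have $\|\widehat Z^{\mathsf H}(h-\mathsf h)\|=o(K)$ and $\|\widehat Z(x-\mathsf x)\|=o(\sqrt K)$. Thus $h^{\mathsf H}\widehat Zx=\mathsf h^{\mathsf H}\widehat Z\mathsf x+o(K)$, and
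$$\|\widehat Z-Z\|_{\rm F}^2=\|Z\|_{\rm F}^2-\|\mathsf h\|^2\|\mathsf x\|^2+\|\widehat Z-\mathsf h\mathsf x^{\mathsf H}\|_{\rm F}^2+o(K).$$
By (B.3), this is at least $K\,\mathsf R(s,\nu)-o(K)$.

### B.3 Diverging SNR

Now let $s\to\infty$ and $\delta\ge1+1/C_0$. Put $x'=\widehat Z^{\mathsf H}h/\|h\|^2$ and $h'=\widehat Zx/\|x\|^2$. Splitting $\widehat Z-Z$ along $h$ and $h^\perp$ gives
$$\|\widehat Z-Z\|_{\rm F}^2\ge\|h\|^2\|x'-x\|^2+\|x\|^2\frac{\|h'\|^2}{\|h\|^2}\|P_{h'^\perp}h\|^2.$$
There is nothing to prove unless the left side is $O(K)$, in which case $\|h'\|/\|h\|\to1$.

Given $(y,A,h)$, the vector $x'$ is fixed and $x$ is Gaussian with covariance $(KI+A^{\mathsf H}|D_\beta|^2A)^{-1}$. By (A.1), the profile of $h/\|Bh\|$ tends to $\nu+\theta\mathsf d_0$. Lemma 3, Anderson's inequality and Gaussian concentration show that the first term is at least $K(e(\nu)-o(1))$.

Given $(y,A,x)$, the vector $h'$ is fixed and $h$ is Gaussian with covariance $(t^{-1}I+B^{\mathsf H}|D_g|^2B)^{-1}=I+o(1)$, by Lemma 2. So the second term is at least $K(1-o(1))$. By Lemma 1(d), this completes the proof of Theorem 1. ∎

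## C Analysis: Algorithm 1

Put $\rho=1-4\eta$, and let $\nu^\rho$ be the image of $\nu$ under $\tau\mapsto\tau/\rho$.

**Proposition 1.** *Let $\eta$ be fixed, $\delta$ bounded below, $Z^\star\in\mathcal M(\mu,r)$, and $s^\star=\|Z^\star\|_{\rm F}^2/(\sigma^2K)$ bounded. Then Algorithm 1 satisfies*
$$\|\widehat Z-Z^\star\|_{\rm F}^2\le\sigma^2K\Big(\rho^{-1}\max_{w\text{ admissible}}\mathsf R(\rho s^\star,\nu_w^\rho)+o(1)\Big).$$

Theorem 2 in regime (i) follows by taking $\eta$ small. Indeed $s^\star\le s$, and by Lemma 1 the function $\mathsf R$ is monotone in $s$ and uniformly continuous on the relevant compact set.

### C.1 Reductions

Take $\sigma=1$ and $Z^\star=hx^{\mathsf H}$ with $\|x\|=1$. Put $\beta=Bh$, $g=Ax$ and $v_j=|\beta_j|^2=O(1)$. Define
$$Q=B^{\mathsf H}D_vB,\qquad T=B^{\mathsf H}|D_y|^2B,\qquad M=B^{\mathsf H}D_yA,\qquad\zeta=y\odot g-\beta.$$
Then $\|Q\|=O(1)$, $\operatorname{tr}Q\le\ell\|\beta\|^2=o(K)$ and $\mathbb E|\zeta_j|^2=1+v_j$. Lemma 2 and second-moment bounds give
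$$\begin{gathered}T=I+Q+o(1),\qquad M=fx^{\mathsf H}+T^{1/2}G,\qquad f=B^{\mathsf H}(y\odot g)=h+B^{\mathsf H}\zeta+o(\sqrt K),\\ \|B^{\mathsf H}\zeta\|^2=K+o(K),\qquad h^{\mathsf H}B^{\mathsf H}\zeta=o(K),\qquad QB^{\mathsf H}\zeta=o(\sqrt K).\end{gathered}\tag{C.1}$$
Here $G$ vanishes on $x$, is standard Gaussian on $x^\perp$, and is independent of $(g,\xi)$.

Condition on the batch labels. By Lemma 2, a batch of probability $\pi$ is itself an instance of Assumption 1, with design $B_i/\sqrt\pi$ and filter $\sqrt\pi\,h$. So (C.1) applies to each batch.

The subspaces $\mathcal U,\mathcal V$ have polylogarithmic dimension and are independent of batch $3$. The mean of $M_3/\eta$ is within $o(\sqrt K)$ of $Z^\star$ in Frobenius norm. For fixed unit vectors $u,u'$, the variance of $u^{\mathsf H}M_3u'$ is $O(1)$. Therefore
$$\|\widehat Z-Z^\star\|_{\rm F}^2=\|h\|^2-\|P_{\mathcal U}h\|^2\|P_{\mathcal V}x\|^2+o(K).\tag{C.2}$$
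This settles the case $s^\star\to0$. Otherwise we distinguish whether $K^{-1}\sum_jv_j^2$ tends to zero or to a positive limit.

### C.2 Flat filters

Suppose that $\sum_jv_j^2=o(K)$. Work on batch $0$ in its own normalization, where the SNR is $s=\rho s^\star$. If $s\le1$, then (C.2) proves the proposition with $w=0$. Let $s>1$.

Since $\|Qh\|^2\le\|Q\|\,h^{\mathsf H}Qh=o(K)$, (C.1) gives $T^{-1/2}f=h+B^{\mathsf H}\zeta+o(\sqrt K)$. Let $n$ be an independent standard Gaussian vector. The pairs $(h,n)$ and $(h,B^{\mathsf H}\zeta)$ have the same Gram matrix up to $o(K)$. So some unitary $U$, independent of $G$, fixes $h$ and satisfies $Un=B^{\mathsf H}\zeta+o(\sqrt K)$. Hence
$$T^{-1/2}M=U(hx^{\mathsf H}+G')+o(\sqrt K),$$
where $G'=nx^{\mathsf H}+U^{\mathsf H}G$ is a standard Gaussian matrix.

By Benaych-Georges and Nadakuditi (2012), the top two singular values of $(hx^{\mathsf H}+G')/\sqrt K$ tend to $\sqrt s+1/\sqrt s$ and $2$. The leading singular vectors have squared correlation $1-1/s+o(1)$ with $h$ and with $x$. Because of the spectral gap, the same is true of $\check h$ and $\check x$. Thus (C.2) is at most $K\rho^{-1}(2-1/s)+o(K)$, which is the proposition with $w=0$.

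### C.3 The pilot and the structured part

**Lemma 4.** *Suppose that $\sum_jv_j^2\gtrsim K$, and put $\kappa=x^{\mathsf H}\tilde x$. Then*
$$|\kappa|\asymp1,\qquad\|\tilde h\|=O(\sqrt K),\qquad\|B(\tilde h-\kappa h)\|_\infty=o(1).$$
*Moreover, for some $k\le L$, the vectors $h_0=\tilde h_k/\kappa$ and $h_1=h-h_0$ satisfy*
$$\|h_0\|\le\|h\|,\qquad\|Bh_1\|_\infty=o(1),\qquad h_0^{\mathsf H}h_1=o(K).\tag{C.3}$$

*Proof.* Apply (C.1) to batch $1$. There $h^{\mathsf H}Qh$ is the sum of $v_j^2$ over the batch, which is of order $K$. Hence $\|Qf\|\gtrsim\sqrt K$. Lemma 2 gives $\widehat Q=Q+o(1)$. Applying (A.3) with $\Sigma=QTQ$, whose trace is $o(K)$, gives
$$\widehat Q(MM^{\mathsf H}-KT)\widehat Q=(Qf)(Qf)^{\mathsf H}+o(K).$$
So $u=Qf/\|Qf\|+o(1)$, up to a phase. Since $f^{\mathsf H}Qf\ge\|Qf\|^2/\|Q\|$, we get $|f^{\mathsf H}u|\gtrsim\sqrt K$. Also $\|M\|=O(\sqrt K)$. Thus $|\kappa|\asymp1$ and $\|\tilde x\|=O(1)$.

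On batch $2$, $\tilde h-\kappa h=(B_2^{\mathsf H}B_2)^{-1}B_2^{\mathsf H}\zeta'$. The variables $\zeta_j'=y_ja_j^{\mathsf H}\tilde x-\kappa\beta_j$ are independent and centered given $\tilde x$. Lemma 2 gives the two bounds on $\tilde h$.

Choose $k_0\to\infty$ so slowly that $2k_0\le L$ and $\|B(\tilde h-\kappa h)\|_\infty\le3^{-2k_0}$. For $k\le2k_0$ the vector $\kappa h$ is feasible in Step 3. The norms $\|\tilde h_k\|$ are therefore nondecreasing and at most $\|\kappa h\|$. By the pigeonhole principle, some $k\in(k_0,2k_0]$ has
$$\|\tilde h_k\|^2-\|\tilde h_{k-1}\|^2\le\|\kappa h\|^2/k_0=o(K).$$
For this $k$, $\|\kappa Bh_1\|_\infty\le2\cdot3^{-k}$. So $\kappa(h_0+zh_1)$ is feasible at level $k-1$ for every complex $|z|\le1$. It follows that $\|h_0+zh_1\|^2\ge\|h_0\|^2-o(K)$ for all such $z$, which forces $h_0^{\mathsf H}h_1=o(K)$. ∎

Condition on batches $1$ and $2$, and let $\nu$ be the limit of the profile of $h_0/\|h\|$. Write its mass as $1-\theta$. By (C.3) and (A.1), $\|h_1\|^2/\|h\|^2\to\theta$, and the profile of $h/\|h\|$ tends to $\nu+\theta\mathsf d_0$. In particular $\nu\ne0$.

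Since $\|\beta\|_\infty\gtrsim1$, the vector $(1-o(1))h_0/\|h\|$ is admissible. So $\nu$ is a limit of admissible profiles. On batch $0$, in its own normalization, (C.3) still holds, the SNR is $\rho s^\star$, and the profile of $h/\|h\|$ tends to $\nu^\rho+\theta\mathsf d_0$.

### C.4 The subspaces contain optimal estimates

We now work on batch $0$ and write $s,\nu$ for $\rho s^\star,\nu^\rho$. Put $t=s\theta$ and $\tilde\beta=B\tilde h/\kappa$. By (C.2) and Lemma 1(a), Proposition 1 follows from the next lemma on letting $k\to\infty$.

**Lemma 5.** *Let $q_k$ be as in Lemma 1(a), and put $\gamma_k=t/(1+tq_k)$. For each fixed $k\ge1$,*
$$\|P_{\mathcal V}x\|^2\ge q_k-o(1),\qquad\|P_{\mathcal U}h\|^2\ge K(s-\gamma_k)-o(K).$$

*Proof.* **Step 1: an auxiliary recursion.** Choose polynomials $p_k$ of degree at most $\sqrt L$ that converge to $1/(1+(1-q_k)v)$, uniformly on a fixed interval containing all the $|\tilde\beta_j|^2$. Let $\varphi_k$ have entries $|\tilde\beta_j|^2p_k(|\tilde\beta_j|^2)$. Starting from $x_0=0$ and $u_0=0$, define
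$$\begin{aligned}\hat h_k&=h_0+\gamma_k\big(B^{\mathsf H}(y\odot u_k)-q_kh_0\big),\\ z_k&=\bar y\odot B\hat h_k-\varphi_k\odot\big((1-q_k)\tilde\beta\odot\bar y+u_k\big),\\ x_{k+1}&=(1-q_{k+1})\big(A^{\mathsf H}z_k-(\operatorname{tr}F_k)\,x_k\big)/K,\\ u_{k+1}&=Ax_{k+1}-(1-q_{k+1})z_k,\end{aligned}$$
where $F_k=\gamma_kD_{\bar y}BB^{\mathsf H}D_y-D_{\varphi_k}$. The algorithm does not know the scalar coefficients. Nevertheless $z_k,u_k\in\mathcal L$ for large $K$, because they involve only $O(k\sqrt L)$ matrix factors. Hence $x_k\in\mathcal V$ and $\hat h_k\in\mathcal U$.

We have $z_k=z_k^0+F_ku_k$, where $z_k^0$ and the Hermitian matrix $F_k$ depend only on $(g,\xi)$. By (C.1),
$$\|F_k\|=O(1),\qquad\operatorname{tr}F_k=O(K),\qquad\|z_k^0\|+\|F_k\|_{\rm F}+\|F_kg\|=O(\sqrt K).\tag{C.4}$$

**Step 2: Gaussian conditioning.** Orthonormalize $x,x_1,x_2,\dots$ into $w_0=x,w_1,\dots$, and $z_0,z_1,\dots$ into $l_0,l_1,\dots$. At each stage, the compression of $A$ to the orthogonal complements of the vectors used so far is standard Gaussian given the past.

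So the new part of $Aw_i$ is the projection of a fresh standard Gaussian vector $n_i$. The new part of $A^{\mathsf H}l_i$ is the projection of a fresh standard Gaussian vector $n_i'\in x^\perp$. These projections remove boundedly many directions determined by the past, so they change each vector by $O(\log K)$.

Put $n_0=g$, $N=\sum n_iw_i^{\mathsf H}$ and $N'=\sum n_i'l_i^{\mathsf H}$, summing over the vectors generated so far. For the products in Step 1 we obtain
$$Aw=(N+N'^{\mathsf H})w+O(\|w\|\log K),\qquad A^{\mathsf H}z=(N'+N^{\mathsf H})z+O(\|z\|\log K).\tag{C.5}$$

We prove by induction that
$$x^{\mathsf H}x_k=q_k+o(1),\qquad\|x_k\|^2=q_k+o(1),\qquad u_k=Nx_k+o(\sqrt K).\tag{C.6}$$
This is trivial for $k=0$. Assume it for $k$.

**Step 3: moments of $z_k$.** Drop the subscript $k$ from $q,\gamma,u,z,F,\varphi$. By (C.4), replacing $u$ by $Nx_k$ changes $z$ and $\hat h_k$ by $o(\sqrt K)$, and each $n_i^{\mathsf H}z$ by $o(K)$.

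Every quantity below is then a polynomial of degree at most two in the bounded coefficients $w_i^{\mathsf H}x_k$ and their conjugates. Each coefficient of that polynomial is within $o(K)$ of a deterministic value of size $O(K)$. We may therefore compute as if $u=qg+\sqrt{q(1-q)}\,n$, with $n$ an independent standard Gaussian vector.

Put $\omega_j=1/(1+(1-q)v_j)$ and $\mathcal I=\sum_j\omega_jv_j$. Since the profile of $h/\|h\|$ tends to $\nu+\theta\mathsf d_0$,
$$\mathcal I/K-\gamma\to\Gamma(q).\tag{C.7}$$
With $\zeta'=y\odot u-q\beta$,
$$\Delta:=\hat h_k-h=-\frac{h_1}{1+tq}+\gamma B^{\mathsf H}\zeta'+o(\sqrt K).$$
Both $\mathbb E|\zeta_j'|^2$ and $\mathbb E\bar\zeta_j\zeta_j'$ equal $q+O(v_j)$. Lemma 2 and (C.3) give, up to $o(K)$,
$$h^{\mathsf H}\Delta=-\gamma K,\qquad\|\Delta\|^2=\gamma K,\qquad f^{\mathsf H}\Delta=-(1-q)\gamma K,\qquad\Delta^{\mathsf H}Q\Delta=0.\tag{C.8}$$
The last relation uses $h_1^{\mathsf H}Qh_1\le\|Bh_1\|_\infty^2\|\beta\|^2$ and $\operatorname{tr}Q=o(K)$.

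Now decompose
$$z=\bar y\odot B\Delta+z^\circ+d\odot u+d'\odot\bar y,\qquad z_j^\circ=\omega_j\beta_j(\bar y_j-\bar\beta_ju_j),$$
where $d=\omega\odot v-\varphi$ and $d'=(1-q)(\omega\odot v\odot\beta-\varphi\odot\tilde\beta)$. These two vectors are deterministic. They have norm $o(\sqrt K)$, because $\|\tilde\beta-\beta\|_\infty\to0$ and $\|\tilde\beta\|^2+\|\beta\|^2=O(K)$. Direct calculation gives
$$\mathbb E|z_j^\circ|^2=\omega_jv_j,\qquad\mathbb E\,\bar g_jz_j^\circ=(1-q)\omega_jv_j,\qquad\mathbb E\,y_jz_j^\circ=\beta_j,$$
and all three variables have variance $O(v_j)$. In particular $B^{\mathsf H}(y\odot z^\circ)=h+o(\sqrt K)$. Hence, up to $o(K)$,
$$\begin{aligned}\|z\|^2&=\Delta^{\mathsf H}T\Delta+2\operatorname{Re}h^{\mathsf H}\Delta+\mathcal I,\\ g^{\mathsf H}z&=f^{\mathsf H}\Delta+(1-q)\mathcal I+q\textstyle\sum_jd_j,\\ \operatorname{tr}F&=\gamma K-\mathcal I+\textstyle\sum_jd_j.\end{aligned}$$
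Combining these with (C.1), (C.7) and (C.8) yields
$$\|z\|^2=K\Gamma(q)+o(K),\qquad g^{\mathsf H}z-q\operatorname{tr}F=K\Gamma(q)+o(K).\tag{C.9}$$

**Step 4: closing the induction.** For $i\ge1$, the vector $n_i$ is independent of $(g,\xi)$. So (C.4) gives $n_i^{\mathsf H}z_k=(\operatorname{tr}F_k)\,w_i^{\mathsf H}x_k+o(K)$. By (C.5), (C.9) and the identity $(1-q_{k+1})\Gamma(q_k)=q_{k+1}$,
$$x_{k+1}=q_{k+1}x+(1-q_{k+1})N'z_k/K+o(1).$$
The vectors $n_i'$ are orthogonal to $x$ and have Gram matrix $KI+o(K)$. This gives the first two claims of (C.6) for $k+1$. It also gives $N'^{\mathsf H}x_{k+1}=(1-q_{k+1})z_k+o(\sqrt K)$, and the third claim follows from (C.5).

Finally, (C.6) implies $\|P_{\mathcal V}x\|^2\ge q_k-o(1)$. By (C.8), both $h^{\mathsf H}\hat h_k$ and $\|\hat h_k\|^2$ equal $K(s-\gamma_k)+o(K)$, which gives the bound on $\|P_{\mathcal U}h\|^2$. ∎

## D Analysis: Algorithm 2

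In this appendix $\delta\ge1+1/C_0$, and the constants $c,C$ depend only on $C_0$. Let $\mathbb T$ be the tangent space of the rank-one matrices at $Z^\star\ne0$. Let $X^\circ$ minimize $\|\mathcal A(X)-\xi\|$ over $X\in\mathbb T$.

### D.1 Local geometry

**Lemma 6.** *Let $h,x$ be the unit singular vectors of $Z^\star$, and let $\nu$ be the profile of $h/\|Bh\|$. Then:*

*(a) $c\|X\|_{\rm F}\le\|\mathcal A(X)\|\le C\|X\|_{\rm F}$ for all $X\in\mathbb T$.*

*(b) $\|X^\circ\|_{\rm F}^2=\sigma^2K(1+e(\nu)+o(1))$, and $\|X^\circ u\|_B\le C\sigma\sqrt K$ for all unit vectors $u$.*

*(c) $\|\mathcal A(wu^{\mathsf H})\|\le C\|w\|_B\|u\|$ for all $w,u$, and $\|\mathcal A^*(\xi)\|\le C\sigma\sqrt K$.*

*Proof.* Put $\beta=Bh$ and $g=Ax$. Write $X=wx^{\mathsf H}+hu^{\mathsf H}$ with $u\perp x$, so that $\|X\|_{\rm F}^2=\|w\|^2+\|u\|^2$. Then
$$\mathcal A(X)=Ew+D_\beta G\bar u,$$
where $E=D_{\bar g}B$, and $G$ is standard Gaussian with $K-1$ columns and independent of $g$. By Lemma 2, $E^{\mathsf H}E=I+o(1)$. The projection $\Pi$ onto the range of $E$ therefore satisfies
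$$\|\Pi D_\beta\|_{\rm F}^2\le2\ell\sum_j|\beta_jg_j|^2=o(1).$$
So Lemma 3 applies to the Schur complement $W=G^{\mathsf H}D_\beta^{\mathsf H}(I-\Pi)D_\beta G$. Together with $\|D_\beta G\|\le C$, this proves (a).

The inverse Gram matrix of $[E,\ D_\beta G]$ has trace
$$\operatorname{tr}(E^{\mathsf H}E)^{-1}+\operatorname{tr}W^{-1}+\|E^\dagger D_\beta GW^{-1/2}\|_{\rm F}^2=K(1+e(\nu))+o(K),$$
because $\|\Pi D_\beta G\|_{\rm F}^2=o(K)$. Given $A$, the coordinates $(w^\circ,\bar u^\circ)$ of $X^\circ$ are Gaussian, with covariance $\sigma^2$ times this well-conditioned inverse. This proves the first claim in (b). It also gives $\|Bw^\circ\|_\infty\le C\sigma\sqrt{\ell\log m}$, and the second claim follows since $\|h\|_B\le2$.

For (c), apply (A.2) to $D_{Bw}A$ for each $w$ in a $\frac12$-net of the unit ball of $\|\cdot\|_B$. Such a net has at most $5^{2K}$ points, and $w\mapsto\|D_{Bw}A\|$ is a seminorm. The last bound follows from Lemma 2 and (A.2). ∎

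### D.2 Proof of Theorem 2 in regime (ii)

Fix $\eta'$ with $(1-4\eta')(1+1/C_0)>1$. We choose $\Lambda$ large and then $\eta$ small.

**Step 1: the scale.** Normalize $\sigma+\|Z^\star\|_{\rm F}/\sqrt K=1$. The decomposition $M=fx^{\mathsf H}+T^{1/2}G$, Lemma 2 and (A.2) give
$$\|Z^\star\|_{\rm F}-o(\sqrt K)\le\|\mathcal A^*(y)\|\le C(\|Z^\star\|_{\rm F}+\sigma\sqrt K).$$
So $i=0$ can occur only if $s^\star\le2\Lambda^2$. That case is covered by Proposition 1, for $\eta$ small in terms of $\varepsilon,C_0,\Lambda$.

A value $i\ge1$ can occur only if $c\|Z^\star\|_{\rm F}\le\Lambda2^i\sigma\sqrt K\le C\|Z^\star\|_{\rm F}$. Only boundedly many deterministic values of $i$ satisfy this. By a union bound, we may treat $i$ as fixed.

**Step 2: initialization.** By Proposition 1 and Lemma 1(d), Algorithm 1 at noise level $2^i\sigma$ has error at most $C\|Z^\star\|_{\rm F}/\Lambda$. Factor $Z^\star=h^\star x^{\star\mathsf H}$ so that $\hat x^{\mathsf H}x^\star=1$. Then $\|x^\star-\hat x\|\le C/\Lambda$ and $h^\star=Z^\star\hat x$.

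Batch $4$ is independent of $\hat x$. Hence $\hat h-h^\star=(B_4^{\mathsf H}B_4)^{-1}B_4^{\mathsf H}\zeta$, with independent centered $\zeta_j$ of variance at most $\sigma^2+2\|Z^{\star\mathsf H}b_j\|^2$. By Lemma 2, after the rescaling in the algorithm,
$$\|\hat h-h^\star\|_B+\|\hat x-x^\star\|+\sigma\sqrt K\le C/\Lambda.$$

Write $X^\circ=\Delta_h^\circ x^{\star\mathsf H}+h^\star\Delta_x^{\circ\mathsf H}$ with $\Delta_x^\circ\perp\hat x$, so that $\Delta_h^\circ=X^\circ\hat x$. Lemma 6(b) gives $\|\Delta_h^\circ\|_B+\|\Delta_x^\circ\|\le C\sigma\sqrt K$. For large $\Lambda$, both $(h^\star,x^\star)$ and $(h^\star,x^\star)+\Delta^\circ$ therefore lie in $\mathcal C$.

**Step 3: contraction.** Let $\mathcal E$ denote the objective. For $(h,x)\in\mathcal C$, put
$$\Delta=(h-h^\star,x-x^\star),\qquad d=\Delta-\Delta^\circ,\qquad n=\|d\|+\sigma\sqrt K.$$
Let $X=d_hx^{\star\mathsf H}+h^\star d_x^{\mathsf H}$. Since $d_h=X\hat x$, we have $\|X\|_{\rm F}\asymp\|d\|$. The vector $\xi^\perp=\xi-\mathcal A(X^\circ)$ is orthogonal to $\mathcal A(\mathbb T)$, and
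$$\langle\nabla\mathcal E,d\rangle=\operatorname{Re}\big\langle\mathcal A(X)+R',\ \mathcal A(X)+R-\xi^\perp\big\rangle,$$
where $R=\mathcal A(\Delta_h\Delta_x^{\mathsf H})$ and $R'=\mathcal A(d_h\Delta_x^{\mathsf H}+\Delta_hd_x^{\mathsf H})$.

As $\|\Delta_h\|_B,\|d_h\|_B\le2\Lambda^{-1/2}$, Lemma 6 gives $\|R\|+\|R'\|\le C\Lambda^{-1/2}n$ and
$$|\langle R',\xi^\perp\rangle|\le C\|\mathcal A^*(\xi)\|\,n^2+\|R'\|\,\|\mathcal A(X^\circ)\|\le C\Lambda^{-1/2}n^2.$$
Therefore
$$\langle\nabla\mathcal E,d\rangle\ge c\|d\|^2-C\Lambda^{-1/2}n^2.$$
Also $\|\nabla\mathcal E\|^2\le CKn^2$, because $\|\mathcal A\|^2\le\|B\|^2\max_j\|a_j\|^2\le CK$. Projection onto $\mathcal C$ is nonexpansive, so one step replaces $\|d\|^2$ by at most
$$(1-cK^{-2})\|d\|^2+CK^{-2}\Lambda^{-1/2}\sigma^2K.$$

At the last iterate, $\|d\|^2\le C\Lambda^{-1/2}\sigma^2K$. Hence $\|hx^{\mathsf H}-Z^\star-X^\circ\|_{\rm F}\le C\Lambda^{-1/4}\sigma\sqrt K$, and Lemma 6(b) gives
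$$\|\widehat Z-Z^\star\|_{\rm F}^2\le\sigma^2K\big(1+e(\nu)+C\Lambda^{-1/4}\big).$$
Up to a factor $1-o(1)$, the vector defining $\nu$ is admissible. Since $s\ge s^\star\ge c\Lambda^2$, Lemma 1(d) bounds the right side by $\sigma^2K(\mathsf R_B(s,\mu)+\varepsilon)$ once $\Lambda$ is large. ∎

## E Proofs of Theorems 3 and 4

**Proof of Theorem 3.** The two general inequalities follow from the choice $w=0$ and from Lemma 1(b). Part (a) is Lemma 1(c). Part (b) follows as in Lemma 1(d), since $e(\mathsf d_{1/\delta})=\delta/(\delta-1)$. For (c), take $\theta=0$. Then $\mathsf R=e=s(1-q)$ and $q=e/(1+e/\delta)<\delta$. At $\delta=1$ this gives $e(1+e)=s$.

It remains to show that the Fourier design attains $\mathsf R_{\mathsf F}$. If $\delta\to\infty$, parts (a) and (b) give $\mathsf R_{\mathsf F}-\mathsf R_{\mathsf G}\to0$ uniformly in $s$. Let $\delta$ be bounded, so that $m/K=\delta\mu^2=o(K)$.

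Fix $\theta$, and let $I\subset\mathbb Z_m$ be an interval of length $\lfloor(1-\theta)\delta K\rfloor$. With $n=\lfloor K/2\rfloor$, let $\phi$ be the convolution of $\mathbf 1_I$ with the Fejér kernel
$$j\mapsto\frac1{mn}\Big|\sum_{k=0}^{n-1}e^{2\pi ijk/m}\Big|^2.$$
This kernel is a probability vector with mass $O(m/(Kd))$ beyond distance $d$. Hence $0\le\phi\le1$, $\sum_j\phi_j=|I|$ and $\|\phi-\mathbf 1_I\|_1=o(K)$.

The frequencies of $\phi$ lie in an interval of length less than $K$. So a modulation of $\mu\phi/\sqrt m$ equals $Bw$ for some $w$. This $w$ is admissible, and $\nu_w\to(1-\theta)\mathsf d_{1/\delta}$. For bounded $s$, conclude by Lemma 1(a). For $s\to\infty$, take $\theta=0$ and use Lemma 1(d). ∎

**Proof of Theorem 4.** Divide $y,B,\sigma$ by $\sqrt m$, and take $\mu^2=4\log m$. With probability tending to one, $B$ satisfies Assumption 1 with $\ell\le2K/m$, and any given filter is $\mu$-incoherent. Here $\delta\to\infty$, so $\mathsf R_B=\mathsf R_{\mathsf G}+o(1)$ by Theorem 3. The upper bound follows from Theorem 2, conditionally on $B$. The lower bound follows from Appendix B, whose prior with $w=0$ does not depend on $B$. ∎
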